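# Powers of two on a line expose the gaps in past proofs of time complexity for cover trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The original analyses of insertion, nearest neighbor search and dual-tree search in cover trees bound the number of steps by using the depth of the tree. In 2022, Elkin and Kurlin refuted these three estimates by building two families of metric graphs and tracing each algorithm on them.

This note gives a simpler proof with all parameters at least as strong. The reference set is $\{0,2,4,\dots,2^n\}\subset\mathbb R$. On this set, each of the three pruning rules just discards the points to the right of a cutoff, so one short induction covers all three algorithms.

## 1. Introduction: three estimates and past work

A cover tree stores a finite reference set $R$ in a metric space $(X,d)$. Its purpose is to find quickly a nearest point of $R$ to a query point $q$, or to every point of a query set $Q$.

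**Cover trees.** Beygelzimer, Kakade and Langford [1] introduced this structure together with algorithms for insertion and search. Ram, Lee, March and Gray [8] analyzed a dual-tree search, which uses a second cover tree on $Q$. All three algorithms move down the reference tree. A *step* at level $i$ expands a candidate set $A_i$ to the set $B_i$ of its children, and then prunes $B_i$ to the next candidate set $A_{i-1}$.

**Past estimates.** Let $D$ be the explicit depth of the reference tree. Let $\xi$ count the *essential* steps, which are those that meet a new point. Section 2 defines both precisely. As formalized by Elkin and Kurlin [5], the past proofs rely on the following estimates:

$$\xi\le 4D\qquad\text{for insertion [1, Theorem 6]},\tag{1}$$

$$\xi\le D\cdot\max|A_i|\qquad\text{for search [1, Theorem 5]},\tag{2}$$

$$\xi\le D\cdot\max|B_i|\cdot\delta\qquad\text{for dual-tree search [8, Theorem 3.1]}.\tag{3}$$

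Here $\delta$ is the number of duplications of a reference node caused by descending the query tree. As in [5], we allow any $\delta=O(|Q|)$.

**Known counterexamples.** Curtin [2, Section 5.3] first noticed the gap behind (2). Elkin and Kurlin [5, Counterexamples 4.2, 5.2, 6.5] then disproved (1)–(3). They place $m$ chains of $m$ points on separate edges of a metric graph by repeatedly taking midpoints. A second graph carries two copies of this tree for the dual-tree search. Their construction also appears in [4, Example 3.4.1] and [6, Appendix A], and we know of no simpler proof in the literature. Corrected complexity bounds for a compressed cover tree are proved in [7].

**Main result.** The following theorem contains the three counterexamples of [5].

**Theorem 1.1** (counterexamples on a line). *Let $m\ge2$ be an integer and $n=m^2$. There are disjoint sets $Q,R\subset\mathbb R$ of $n+1$ points each, cover trees on them of explicit depth at most $2m$, and a point $q\in\mathbb R\setminus R$ with the following properties.*

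- *(a) Inserting $q$ into the tree on $R$ takes $n$ essential steps, and all $|A_i|\le2$.*
- *(b) Searching for the nearest neighbor of $q$ takes $n$ essential steps, and all $|A_i|\le 2$.*
- *(c) The dual-tree search takes $n(n+3)/2$ essential steps, and all $|A_i|\le3$ and $|B_i|\le4$.*

*Hence each of (1), (2), (3) fails by a factor $\Omega(\sqrt{|R|})$.*

Parts (a), (b), (c) are proved in Counterexamples 4.2, 5.2, 6.2, respectively.

| | Elkin and Kurlin [5] | Theorem 1.1 |
|---|---|---|
| ambient space | two metric graphs | real line |
| reference points | $m^2+1$ | $m^2+1$ |
| explicit depth | $\le 2m+1$ | $\le 2m$ |
| steps of insertion and search | $\ge m^2-2$ | $m^2$ |
| steps of dual-tree search | $\Omega(m^4)$ | $m^2(m^2+3)/2$ |

**What is borrowed and what is new.** The tree shape of $m$ chains and the use of two copies of it come from [5]. Geometric progressions are a folklore source of trees with many levels. The quadratic imbalance of chain-like cover trees was observed in [3, Section 3].

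The simplification comes from two observations.

- The point $2^k$ is the midpoint of $0$ and $2^{k+1}$, so either may be its parent. All chains therefore fit on one ray, which removes the graphs and the case analysis of their distances.
- Seen from a query near the start of this ray or to its left, every pruning rule is a cutoff. Lemma 3.3 then replaces the three separate simulations in [5], without using which parents were chosen.

## 2. Cover trees and their essential steps

We use the conventions of [5, Definitions 2.1, 2.2, 3.2].

**Definition 2.1** (implicit cover tree). Choose a root $r\in R$ with level $l(r)=\infty$, and a level $l(p)\in\mathbb Z$ for every other $p\in R$. Put $C_i=\{p\in R: l(p)\ge i\}$. The nodes are the pairs $(p,i)$ with $p\in C_i$. Every node $(p,i)$ has the *self-child* $(p,i-1)$. Two conditions are required.

- *Covering:* if $l(p)=i-1$, then $(p,i-1)$ has a chosen parent $(p',i)$ with $d(p,p')\le2^i$. We also call $p'$ the parent of $p$.
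- *Separation:* distinct points of $C_i$ are more than $2^i$ apart. ■

**Definition 2.2** (explicit depth). A node is *branching* if it has a child besides its self-child. The *explicit tree* is obtained by merging each non-branching node with its self-child. The *explicit depth* $D$ is the largest number of nodes on a downward path in the explicit tree. Equivalently, $D-1$ is the largest number of branching nodes on a downward path in the implicit tree. ■

**Definition 2.3** (essential step). A *step at level $i$* takes a set $A_i\subseteq C_i$, forms the set $B_i\subseteq C_{i-1}$ of all points stored in children of the nodes $(p,i)$ with $p\in A_i$, and selects a subset $A_{i-1}\subseteq B_i$. Self-children give $A_i\subseteq B_i$. The step is *essential* if $B_i\ne A_i$. ■

An implementation on the explicit tree may skip the other steps, so we count only the essential ones. Every algorithm starts with $A_i=\{r\}$ at a level where $C_i=\{r\}$. We write $d(x,B)=\min_{y\in B}d(x,y)$.

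## 3. A challenging dataset on the real line

**Example 3.1** (powers of two). Let $n=m^2$ and
$$R=\{0\}\cup\{2^k:1\le k\le n\},\qquad d(x,y)=|x-y|.$$
The root is $0$, and $l(2^k)=k-1$. The parent of $2^k$ is $0$ if $m$ divides $k$, and $2^{k+1}$ otherwise. For $m=3$, the links from parents to children are
$$0\to512\to256\to128,\qquad 0\to64\to32\to16,\qquad 0\to8\to4\to2 .$$

Covering holds because both $0$ and $2^{k+1}$ are at distance $2^k$ from $2^k$. Separation holds because all points of $C_i$ are multiples of $2^{i+1}$. Since $C_n=\{0\}$, the algorithms start at level $n$. ■

**Lemma 3.2** (small depth). *The tree of Example 3.1 has $D\le2m$.*

*Proof.* While a downward path stays at the point $0$, it meets at most $m$ branching nodes, at the levels $m,2m,\dots,m^2$. After leaving $0$, it stays in one chain of $m$ points, which has $m-1$ branching nodes. Hence $D-1\le 2m-1$. □

**Lemma 3.3** (cutoffs). *In Example 3.1, consider successive steps starting from $A_n=\{0\}$. Suppose that for every $1\le i\le n$ there is a cutoff $t_i\ge2^i$ such that*
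$$0\in B_i\quad\text{implies}\quad A_{i-1}=B_i\cap[0,t_i].$$
*Then the essential steps are exactly those at the levels $n,\dots,1$, and at these levels*
$$A_{i-1}\subseteq\{0,2^i,2^{i+1},\dots\}\cap[0,t_i].\tag{4}$$
*At lower levels, $A_{i-1}\subseteq A_i$.*

*Proof.* We claim that $A_i$ contains $0$ and the parent of $2^i$, for $i=n,\dots,1$. This holds for $i=n$. If it holds for $i$, then $B_i$ contains $0$ and $2^i$, and both pass the cutoff into $A_{i-1}$. For $i>1$, one of these two points is the parent of $2^{i-1}$, which completes the induction.

Each of these steps is essential because $2^i\in B_i\setminus C_i$. Inclusion (4) follows from $0\in B_i\subseteq C_{i-1}$. No node at a level $i\le0$ is branching, so $A_{i-1}\subseteq B_i=A_i$ there. □

## 4. Insertion into a cover tree

**Algorithm 4.1** (descent of Insert, [1, Algorithm 2]). To insert $q$, the call at level $i$ forms
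$$A_{i-1}=\{y\in B_i: d(q,y)\le2^i\}$$
and recurses to level $i-1$ unless this set is empty. A parent of $q$ is chosen while the recursion unwinds, with no further steps.

**Counterexample 4.2** (to estimate (1)). Insert $q=\frac12$ into the tree of Example 3.1. For $i\ge1$ and $y\ge0$, the test $|y-\frac12|\le2^i$ is the cutoff
$$y\le t_i=2^i+\tfrac12 .$$
Lemma 3.3 gives $\xi=m^2$. Since $t_i<2^{i+1}$, it also gives $\max|A_i|\le2$. This proves Theorem 1.1(a).

By Lemma 3.2, estimate (1) would imply $m^2\le8m$, which is false for $m\ge9$. ■

## 5. Search for one nearest neighbor

**Algorithm 5.1** ([1, Algorithm 1]). For a query $q$, the step at level $i$ forms
$$A_{i-1}=\{y\in B_i: d(q,y)\le d(q,B_i)+2^i\}.$$
After all levels, a remaining candidate closest to $q$ is returned.

**Counterexample 5.2** (to estimate (2)). Take the same tree and $q=\frac12$. If $0\in B_i$, then $d(q,B_i)=\frac12$, so the test is the cutoff
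$$y\le t_i=2^i+1 .$$
Lemma 3.3 gives $\xi=m^2$. Since $t_i<2^{i+1}$ for $i\ge1$, it also gives $\max|A_i|\le2$. This proves Theorem 1.1(b).

Estimate (2) would imply $m^2\le4m$, which is false for $m\ge5$. ■

## 6. Search based on paired trees

**Algorithm 6.1** (FindAllNN, [8, Algorithm 1]). A call receives a query node $(x,j)$ and a set $A_i$ of reference candidates.

- If $j\ge i$, it makes a *query expansion*: it recurses on every child of $(x,j)$ with the same set $A_i$.
- If $j<i$, it makes a *reference expansion*: it performs the step
$$A_{i-1}=\{y\in B_i: d(x,y)\le d(x,B_i)+2^i+2^{j+2}\}$$
and recurses on $(x,j)$ with $A_{i-1}$.

After all levels, each query point receives its closest remaining candidate. (The listing in [5] prints different indices in the last recursive call. The version above is the one analyzed in [5, Counterexample 6.5].)

**Counterexample 6.2** (to estimate (3)). Let $Q$ and its tree be the mirror image of Example 3.1 under $y\mapsto-1-y$. All query points are negative, so $Q\cap R=\emptyset$.

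Both roots start at level $n$, so the two kinds of expansion alternate along every branch of the recursion. Query nodes are never pruned. Hence every query node at a level $j=i-1<n$ makes exactly one step, at level $i$.

For $x<0\le y$ we have $d(x,y)=|x|+y$. If $0\in B_i$, then $d(x,B_i)=|x|$. The term $|x|$ cancels, so every query point applies the same cutoff
$$y\le t_i=2^i+2^{i+1}=3\cdot2^i .$$
Lemma 3.3 therefore applies along every branch. It gives $\max|A_i|\le3$ because $t_i<2^{i+2}$. Each level has at most one new point, so $\max|B_i|\le4$.

The lemma also shows that the essential steps are exactly those with $1\le i\le n$. For such $i$, the query tree has $n-i+2$ nodes at level $i-1$. Thus
$$\xi=\sum_{i=1}^n(n-i+2)=\frac{n(n+3)}2,$$
which proves Theorem 1.1(c).

If $\delta\le K|Q|$ for a constant $K$, the right side of (3) is at most $8Km(n+1)$. The number $\xi$ is more than $m/(16K)$ times this bound, so (3) fails for $m\ge16K$. The proof of Theorem 1.1 is complete. ■

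**Remark 6.3** (self-neighbors). Elkin and Kurlin also show on their dataset that Algorithm 6.1 returns each point as its own neighbor when the two trees coincide [5, Counterexample 6.2]. This holds for every cover tree. By induction from the root, the parent of a query node $(x,i-1)$ lies in $A_i$, so $x\in B_i$. Then $x\in A_{i-1}$ because $d(x,x)=0$. Hence $x$ is never pruned and is returned. ■

## 7. Conclusions and further remarks

Estimates (1)–(3) already fail on the real line, for a common reason. The algorithms pass through all $m$ chains in turn, whereas a downward path enters only one. We close with two remarks that are not needed for Theorem 1.1.

**Ties can be removed.** Example 3.1, like the example in [5], attains equality in the covering condition. To avoid this, replace $2^k$ by $p_k=2^k-\frac1{2k}$ if $m$ divides $k$, and by $p_k=2^k+\frac1{2k}$ otherwise. Keep all levels and parents.

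The distance from $p_k$ to its parent now lies strictly between $2^{k-1}$ and $2^k$. All other points of $C_k$ are farther than $2^k$ from $p_k$. So separation holds and covering is strict. If the points are inserted in the order $0,p_n,\dots,p_1$, these two conditions force every level and every parent.

The cutoffs are unchanged and satisfy
$$p_i\le2^i+\tfrac12<2^i+1<p_{i+1}<3\cdot2^i<p_{i+2}$$
whenever the points involved exist. All the proofs above therefore apply with the point $p_i$ in place of the point $2^i$.

**Scope.** The final complexity bounds in [1, 8] involve the expansion constant $c(R)$. This is the least $c\ge2$ such that doubling the radius of a closed ball centered in $R$ multiplies its number of points of $R$ by at most $c$. In Example 3.1, the balls of radii $2^{n-1}$ and $2^n$ around $2^n$ contain $2$ and $n+1$ points, so $c(R)\ge|R|/2$. As in [5], the counterexamples refute the steps (1)–(3) of the past proofs. They do not contradict the final bounds stated in terms of expansion constants.

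## References

[1] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. *Proceedings of ICML*, 2006.

[2] R. R. Curtin. *Improving dual-tree algorithms.* PhD thesis, Georgia Institute of Technology, 2015.

[3] R. R. Curtin, D. Lee, W. B. March, P. Ram. Plug-and-play dual-tree algorithm runtime analysis. *Journal of Machine Learning Research* 16 (2015), 3269–3297.

[4] Y. Elkin. *A new compressed cover tree for k-nearest neighbour search and the stable-under-noise mergegram of a point cloud.* PhD thesis, 2022. arXiv:2205.10194.

[5] Y. Elkin, V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. *Topological Data Analysis and Visualization (TopoInVis)*, 2022. arXiv:2208.09447.

[6] Y. Elkin, V. Kurlin. Paired compressed cover trees guarantee a near linear parametrized complexity for all k-nearest neighbors search in an arbitrary metric space. arXiv:2201.06553.

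[7] Y. Elkin, V. Kurlin. A new near-linear time algorithm for k-nearest neighbor search using a compressed cover tree. *Proceedings of ICML*, PMLR 202, 2023. arXiv:2111.15478.

[8] P. Ram, D. Lee, W. B. March, A. G. Gray. Linear-time algorithms for pairwise statistical problems. *Advances in Neural Information Processing Systems* 22, 2009.
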